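# A Polynomial-Time Algorithm for Post-Contingency AC Power Flow with Disjunctive Generator Response on Locally Regular Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the second stage of security-constrained AC optimal power flow (SC-ACOPF), in which the lossy AC equations are coupled with generator saturation and PV/PQ switching. We prove uniqueness and polynomial-time solvability under local conditions that do not involve the size of the network. Each line must have at least a $1/\Lambda$ share of the susceptance at each of its ends, and each bus must lie within $R$ lines of a generator that retains a small reactive reserve. Line angles, voltage deviations, relative shunts, and differences between the resistance-to-reactance ratios of adjacent lines must be at most $\kappa\le\Lambda^{-CR}$, where $C$ is an absolute constant.

A post-contingency state satisfying these conditions is the only state within these angle and voltage limits. It can be computed to accuracy $\delta$ in time polynomial in the input length, $1/\kappa$, and $\log(1/\delta)$, however many generators reach their limits. The proof finds an order-preserving structure in the coupled AC equations and applies a recent algorithm for maximum-norm nonexpansive maps. For $\Lambda\ge10$ and $R\ge4$, the bound on $\kappa$ is optimal up to the constant in the exponent: beyond it, uniqueness fails and finding a state within prescribed voltage bounds is NP-hard. We also show that saturation alone makes the first stage strongly NP-hard.

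## 1 Introduction

This paper concerns the SC-ACOPF model studied by Gholami, Sun, Zhang, and Sun (2023). After an outage, generators change their active power in proportion to a common signal until they saturate. They also hold their voltages until their reactive power is exhausted, a rule known as PV/PQ switching. Each rule is a three-way disjunction, so a single contingency is a union of exponentially many nonconvex systems.

Gholami et al. smooth the disjunctions, call an interior-point solver, and fix the active pieces when necessary. This works well on networks with up to 30,000 buses. Their analysis leaves two basic questions open. Does the base case determine the post-contingency state? Can that state be found efficiently without relaxing the disjunctions? We answer both under local regularity conditions, and we show that the conditions cannot be dropped.

### 1.1 Literature Review

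AC feasibility is NP-hard in general (Bienstock and Verma 2019), even on trees (Lehmann et al. 2016). For fixed voltage magnitudes, Park et al. (2019) derive uniqueness from the monotone relation between angles and active power. Delabays et al. (2022) prove uniqueness in each winding cell for fixed magnitudes and small losses.

For variable magnitudes, Dvijotham et al. (2015a) describe a convexity domain of the energy function for lossless networks and for networks with a single resistance-to-reactance ratio. Dvijotham et al. (2015b) treat general lossy networks by monotone operators, on a domain that a semidefinite program must certify for the network at hand. Order-preserving iterations are known for radial networks (Dvijotham et al. 2017). These results take the bus types as given. Kim and Kim (2021) formulate generator controls as a mixed complementarity problem, and Velloso et al. (2021) treat saturation in the DC model by integer programming. We know of no earlier uniqueness theorem or polynomial-time algorithm covering the lossy meshed AC equations with both disjunctions under size-independent conditions.

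We borrow three general tools. The first is the method of overlapping local solves, whose probabilistic and order properties for scalar elliptic equations are studied by Lions (1989). The second is the fact that order-preserving maps commuting with constant shifts are nonexpansive in the maximum norm (Crandall and Tartar 1980). The third is the recent polynomial-time algorithm for fixed points in that norm, which Fearnley (2026) credits to OpenAI. We use the form stated by Lu et al. (2026).

### 1.2 Contributions

The first two results assume the local conditions in Definitions 1 and 2, with $\kappa\le\Lambda^{-CR}$.

- We show that solving the coupled AC equations along short paths to regulating generators gives an order-preserving map in suitable coordinates. It follows that a post-contingency state with local voltage support is unique within the operating limits (Theorem 3).
- We compute this state in time polynomial in the input length, $1/\kappa$, and $\log(1/\delta)$ (Theorem 6). The algorithm is not told which generators saturate, switch, or provide support.
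- For $\Lambda\ge10$, $R\ge4$, and $\kappa\ge(\Lambda-1)^{3-R}$, we prove non-uniqueness and NP-hardness of meeting prescribed voltage bounds (Theorem 7). The threshold is therefore $\Lambda^{-\Theta(R)}$.
- We prove that choosing a secure base case is strongly NP-hard with only two responding generators, for every fixed $\kappa$ and also in the DC model (Theorem 8).

We require exact nodal balance, so we do not optimize over balance slacks. We exclude off-nominal transformers and switched shunts. The constant $C$ is not optimized, and we do not claim that it covers industrial data.

Section 2 gives the model and Section 3 outlines the algorithm. Sections 4–6 develop its components, Section 7 gives the hardness results, and Section 8 concludes. Proofs are in Appendix A.

## 2 The Post-Contingency Model with Disjunctive Constraints

Fix a base case and a contingency, with rational data. Assume that the surviving network is connected and has $n$ buses. A line $e=ij$ has conductance $g_e\ge0$ and susceptance $-w_e<0$. Bus $i$ has shunt susceptance $\sigma_i$, which includes line charging. Put $d_i=\sum_{e\ni i}w_e$.

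We divide all powers and power limits at bus $i$ by $d_i$. With $\theta_{ij}=\theta_i-\theta_j$, the net injections are

$$
\begin{aligned}
P_i&=\frac1{d_i}\sum_{e=ij}\big(g_ev_i^2-g_ev_iv_j\cos\theta_{ij}+w_ev_iv_j\sin\theta_{ij}\big),\\
Q_i&=\frac1{d_i}\sum_{e=ij}\big(w_ev_i^2-w_ev_iv_j\cos\theta_{ij}-g_ev_iv_j\sin\theta_{ij}\big)-\frac{\sigma_i}{d_i}v_i^2 .
\end{aligned}
$$

A surviving generator $g$ has base output $p_{g0}$ and participation factor $\alpha_g\ge0$. For a common signal $\Delta\in\mathbb R$, the active power constraint is

$$
P_i=\pi_i(\Delta):=\sum_{g\text{ at }i}\operatorname{proj}_{[\underline p_g,\bar p_g]}(p_{g0}+\alpha_g\Delta)-p_i^L. \tag{2.1}
$$

Let $v_i^0$ be the base voltage, and let $[\underline q_i,\bar q_i]$ be the total reactive range at $i$, net of load. The switching constraint is

$$
(v_i,Q_i)\in\{v=v_i^0,\ \underline q_i\le q\le\bar q_i\}\cup\{v\le v_i^0,\ q=\bar q_i\}\cup\{v\ge v_i^0,\ q=\underline q_i\}. \tag{2.2}
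$$

A load bus is the case $\underline q_i=\bar q_i$. A *state* is a solution $(\theta,v,\Delta)$ of (2.1)–(2.2). Angles are real numbers, and we identify angle vectors that differ by a constant.

Let $\Lambda\ge2$ and $R\ge1$ be integers, and let $\kappa\in(0,1]$ be rational. We assume $n\ge R+2$.

**Definition 1.** The network is *regular* if:

1. $w_e\ge d_i/\Lambda$ whenever $e$ is incident to $i$;
2. the ratios $\gamma_e=g_e/w_e$ are at most $\Lambda$, and differ by at most $\kappa$ for lines sharing a bus;
3. $|\sigma_i|\le\kappa d_i$ for every bus.

**Definition 2.** Let $\Omega(t)$ be the set of $(\theta,v)$ with $|\theta_{ij}|\le t$ on all lines and $|v_i-1|\le t$ at all buses. A state in $\Omega(\kappa)$ is *normal*. Put $\mu=\kappa^{3/2}$. A *support* of a state is a bus with $\underline q_i+\mu\le Q_i\le\bar q_i-\mu$. The state is *supported* if every bus is within $R$ lines of a support.

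Reactive flows in a normal state can have order $\kappa$, so the required reserve is of lower order. There is no bound on the number of generators at their limits. The angle spread across the network may grow with $n$, and so may the ratio between the susceptances of distant lines.

In Sections 3–6 and their proofs, we assume that

$$
\text{the network is regular and }\kappa\le\Lambda^{-CR}, \tag{2.3}
$$

where $C$ is a sufficiently large absolute constant. The letter $K$ denotes a quantity bounded by $\Lambda^{O(R)}$, which may change from line to line. Its implied constant is absolute and independent of $C$. We choose $C$ last, so that every such $K$ is at most $\kappa^{-1/10}$. All norms are maximum norms or their induced operator norms.

## 3 Overall Algorithmic Structure

The algorithm first finds a set of generators that keep regulating voltage and lie close to every bus. It then resolves all the remaining disjunctions through a fixed point problem and a search over $\Delta$.

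Let $\mathcal D$ consist of those $\Delta$ between the extreme breakpoints of $\pi$ for which $\|\pi(\Delta)\|\le1$. If there are no breakpoints, consider only $\Delta=0$. Each $\pi_i$ is nondecreasing, so $\mathcal D$ is an interval. A normal state has $\|P\|\le K\kappa\le1$, so its signal may be taken in $\mathcal D$.

The sum $\sum_i\pi_i$ increases by at most $2n$ on $\mathcal D$. We can therefore compute a grid of $O(n/\kappa^2)$ points whose images approximate every $\pi(\Delta)$, $\Delta\in\mathcal D$, within $\kappa^2$.

> **Algorithm 1: An Overview**
>
> For each grid point:
> 1. Select a set $F$ of buses by the screening rule of Section 5. Skip this grid point if some bus is more than $R$ lines from $F$.
> 2. Hold the voltages on $F$ and bisect on $\Delta$, solving the fixed point problem of Section 6 at each step.
> 3. Return the resulting point if it lies in $\Omega(2\kappa)$ and passes the residual test of Section A.6.
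>
> If no point is returned, report that there is no supported normal state.

The running time relies on the following result from recent preprints. Theorems 3, 7, and 8 do not use it.

**Fixed point theorem** (Lu et al. 2026, Lemma 4; see also Fearnley 2026, Theorem 4.1). *Let $f:[-1,1]^d\to[-1,1]^d$ be nonexpansive in the maximum norm, with an oracle that evaluates it at dyadic points to a requested accuracy. A dyadic point $x$ with $\|f(x)-x\|\le2^{-q}$ can be found in bit time polynomial in $d$ and $q$. Only polynomially many bits of accuracy are requested.*

## 4 Order Structure of the AC Equations

### 4.1 A Reformulation

Let $A=(a_{ij})$ be the stochastic matrix with $a_{ij}=\sum_{e=ij}w_e/d_i$. For each bus $i$, let $\gamma_i$ be the ratio of one incident line, and put

$$
\rho_i=\frac1{1+\gamma_i^2},\qquad \beta_i=\gamma_i\rho_i\in[0,\tfrac12],\qquad c_i=\frac{\rho_i\sigma_i}{d_i}.
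$$

We use the coordinates $z=(x,\nu)$, where $\nu_i=v_i-1$ and $x_i=\theta_i+\gamma_i\nu_i$. This is a local version of the classical decoupling for a uniform resistance-to-reactance ratio.

With $\nu_i^0=v_i^0-1$, define

$$
J_i(y)=\operatorname{proj}_{[y+\rho_i\underline q_i,\ y+\rho_i\bar q_i]}(\nu_i^0).
$$

This function equals $\nu_i^0$ on the interval $D_i=[\nu_i^0-\rho_i\bar q_i,\ \nu_i^0-\rho_i\underline q_i]$ and has slope one outside it.

**Proposition 1.** *Under (2.3), there are efficiently computable maps $r,r':\mathbb R^{2n}\to\mathbb R^n$, bounded by $K\kappa^2$, with the following properties.*

*(a) On $\Omega(2\kappa)$, constraints (2.1)–(2.2) are equivalent to*

$$
x_i=(Ax)_i+\pi_i-r_i(z),\qquad \nu_i=J_i(y_i),\qquad\text{where } y_i:=(A\nu)_i+\beta_i\pi_i+c_i-r_i'(z). \tag{4.1}
$$

*(b) For any $z,\tilde z$, there are matrices $E,E'$ of norm at most $K\kappa$ such that*

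$$
r(z)-r(\tilde z)=E(z-\tilde z),\qquad r'(z)-r'(\tilde z)=E'(z-\tilde z).
$$

*Their $i$-th rows involve only bus $i$ and its neighbors, and both matrices annihilate $(x,\nu)=(\mathbf1,0)$.*

The *residual* of a point $(z,\Delta)$ is the largest violation of the equations (4.1).

### 4.2 Positivity on Short Paths

The order that we use is the componentwise order in the coordinates

$$
u_i^+=x_i+\nu_i,\qquad u_i^-=x_i-\nu_i .
$$

Updating a single load bus need not preserve it. To first order, $x$ and $\nu$ are averaged with the same weights. The coefficient of $u_j^-$ in $u_i^+$ is then zero, and the nonlinear terms can make it negative. A regulating generator damps $\nu$ but transmits $x$. Including one in the local solve makes every coefficient strictly positive.

A *block* $N$ is the vertex set of a path with at most $R$ lines. Its boundary $\partial N$ is the nonempty set of its outside neighbors. Hats will denote differences between two points. Subtracting two copies of (4.1) gives equations of the form

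$$
\begin{aligned}
\hat x_k&=(A\hat x)_k+h_k-(E\hat z)_k+e_k,\\
\hat\nu_k&=s_k\big((A\hat\nu)_k+\beta_kh_k-(E'\hat z)_k\big)+e_k'.
\end{aligned}\tag{4.2}
$$

Here $h$ is the difference of the injections, $s_k\in[0,1]$ is a secant slope of $J_k$, and $e,e'$ account for residuals.

**Proposition 2.** *Assume (2.3). Let (4.2) hold on a block $N$, with $E,E'$ as in Proposition 1(b) and $\|(e,e')\|\le\eta$. The rows of $A$ may be any stochastic rows supported on neighbors, with weight at least $1/(2\Lambda)$ on each neighbor. Suppose that some $f\in N$ satisfies*

$$
1-s_f\ge\frac{\sqrt\kappa}{10\Lambda^2}.
$$

*Then for every $i\in N$ and each sign,*

$$
\hat u_i^\pm=\sum_{j\in\partial N}\big(M_j^+\hat u_j^++M_j^-\hat u_j^-\big)+\sum_{k\in N}\Gamma_kh_k+\zeta,\qquad|\zeta|\le K\eta. \tag{4.3}
$$

*The coefficients, which depend on $i$ and the sign, satisfy $M_j^\pm\ge\kappa$, $\sum_j(M_j^++M_j^-)=1$, and $\kappa\le\Gamma_k\le K$.*

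A maximum principle now gives uniqueness. Only one of the two states being compared needs to be supported.

**Theorem 3.** *Assume (2.3), and let $(\theta^*,v^*,\Delta^*)$ be a supported normal state. If $(\theta,v)\in\Omega(2\kappa)$ and $(\theta,v,\Delta)$ has residual at most $\eta\le\kappa$, then, after adding a constant to $\theta$,*

$$
\max\big\{\|\theta-\theta^*\|,\ \|v-v^*\|,\ \|\pi(\Delta)-\pi(\Delta^*)\|\big\}\le\kappa^{-2n-1}\eta .
$$

*In particular, all normal states have the same voltages, line flows, and active generation.*

## 5 Screening for Regulating Generators

For a grid point $\tilde\Delta$, consider the map on $[-\kappa,\kappa]^n$ with components

$$
\nu\mapsto\operatorname{proj}_{[-\kappa,\kappa]}J_i\big((A\nu)_i+\beta_i\pi_i(\tilde\Delta)+c_i\big).
$$

It is nonexpansive, so we can compute a point $\tilde\nu$ that it moves by at most $\kappa^2$. Put $\tilde y_i=(A\tilde\nu)_i+\beta_i\pi_i(\tilde\Delta)+c_i$ and select

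$$
F=\big\{i:\ [\tilde y_i-\rho_i\mu/2,\ \tilde y_i+\rho_i\mu/2]\subseteq D_i\big\}.
$$

**Proposition 4.** *Assume (2.3). Let $(z^*,\Delta^*)$ be a supported normal state with $\|\pi(\tilde\Delta)-\pi(\Delta^*)\|\le\kappa^2$. Then $F$ contains every support of this state, and $v_i^*=v_i^0$ for all $i\in F$.*

The rule makes no decision about buses outside $F$. Their disjunctions are kept exactly.

## 6 A Fixed Point Method for the Exact Response

Suppose that every bus is within $R$ lines of $F$, and choose $o\in F$. The *grounded system* is obtained from (4.1) by two changes:

1. For $i\in F$, replace $J_i$ by the constant $\nu_i^0$.
2. Multiply the right side of the equation for $x_o$ by $1/2$.

We view the second change as giving $o$ an additional neighbor $\infty$, with weight $1/2$ and fixed value $z_\infty=0$. A normal state with $v_i=v_i^0$ on $F$, shifted so that $x_o=0$, solves the grounded system.

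For each bus $i$, let $N_i$ be the block formed by a shortest path from $i$ to $F$. Define $T_\Delta:\mathbb R^{2n}\to\mathbb R^{2n}$ as follows. Given $u$, hold the variables outside $N_i$ at the values specified by $u$, and solve the grounded equations on $N_i$. The $(i,\pm)$ components of $T_\Delta(u)$ are the values $x_i\pm\nu_i$ of this local solution.

**Proposition 5.** *Assume (2.3), and put $L=n\kappa^{-n}$.*

*(a) The map $T_\Delta$ is well defined, order-preserving, and nonexpansive.*

*(b) The grounded system has exactly one solution. Its coordinate vector $u(\Delta)$ is the only fixed point of $T_\Delta$.*

*(c) If $\Delta\ge\Delta'$ and $h=\pi(\Delta)-\pi(\Delta')$, then*

$$
\tfrac12\kappa^n\|h\|\le x_o(\Delta)-x_o(\Delta')\le\|u(\Delta)-u(\Delta')\|\le KL\|h\|.
$$

*(d) For rational $\Delta$, the vector $u(\Delta)$ can be computed within $\epsilon$ in time polynomial in the input length, $1/\kappa$, and $\log(1/\epsilon)$.*

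Part (c) allows bisection on the equation $x_o(\Delta)=0$. This gives the main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. On a regular network with $\kappa\le\Lambda^{-CR}$, and for $\delta\in(0,1)$, Algorithm 1 runs in deterministic time polynomial in the input length, $1/\kappa$, and $\log(1/\delta)$.*

*If a supported normal state exists, the algorithm returns its angles, voltages, and active injections within $\delta$. Otherwise, it either reports that no such state exists or returns a point of $\Omega(2\kappa)$ with residual at most $\delta$.*

We can apply the theorem to each contingency of a given base case. Wherever its hypotheses hold and a supported normal state exists, we obtain the line overloads and voltage violations of the exact disjunctive response to any accuracy. This is the Phase II task of Gholami et al., restricted to normal states with zero balance slacks.

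## 7 Limits of Tractability

The dependence on $\Lambda$ and $R$ in (2.3) is necessary.

**Theorem 7.** *Fix $\Lambda\ge10$, $R\ge4$, and a rational $\kappa$ with $(\Lambda-1)^{3-R}\le\kappa\le1$. There are regular lossless networks with distinct supported normal voltage profiles.*

*Moreover, for some constant $\delta>0$, the following task has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. The input is a regular lossless instance with bus voltage bounds that some supported normal state satisfies. The task is to approximate within $\delta$ a normal state satisfying these bounds.*

The construction uses the full allowance for shunts. It shows that the common bound $\kappa$ is sharp up to the constant in the exponent. It does not show that each quantity bounded by $\kappa$ must separately be this small.

The first stage remains hard even where Theorem 6 applies.

**Theorem 8.** *Fix a rational $\kappa\in(0,1]$. It is strongly NP-hard to decide whether the SC-ACOPF model of Gholami et al. has a solution with all slacks zero. This holds for regular lossless networks with $\Lambda=5$ and $R=1$, in which only two generators have $\alpha_g>0$. Every feasible instance in the reduction has a solution whose contingency states are all supported and normal. The same hardness holds in the DC model.*

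Without saturation, the DC feasibility problem is a linear program. The hardness in Theorem 8 therefore comes from the active power disjunction.

## 8 Conclusion

On regular networks with $\kappa\le\Lambda^{-CR}$, a supported normal post-contingency state is determined by the base case and can be computed in polynomial time without smoothing. The reason is that local voltage support makes the coupled AC equations order-preserving. The threshold $\Lambda^{-\Theta(R)}$ is sharp in the worst case, and choosing the base case remains NP-hard. It would be useful to learn whether the positivity in (4.3) holds on real grids well beyond this worst-case threshold.

## References

- D. Bienstock and A. Verma (2019). Strong NP-hardness of AC power flows feasibility. *Operations Research Letters* 47.
- M. G. Crandall and L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS* 78.
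- R. Delabays, S. Jafarpour, and F. Bullo (2022). Multistability and anomalies in oscillator models of lossy power grids. arXiv:2202.02439.
- K. Dvijotham, S. Low, and M. Chertkov (2015a). Convexity of energy-like functions: theoretical results and applications to power system operations. arXiv:1501.04052.
- K. Dvijotham, S. Low, and M. Chertkov (2015b). Solving the power flow equations: a monotone operator approach. arXiv:1506.08472.
- K. Dvijotham, E. Mallada, and J. W. Simpson-Porco (2017). High-voltage solution in radial power networks: existence, properties, and equivalent algorithms. *IEEE Control Systems Letters* 1.
- J. Fearnley (2026). How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.
- A. Gholami, K. Sun, S. Zhang, and X. A. Sun (2023). An ADMM-based distributed optimization method for solving security-constrained AC optimal power flow. *Operations Research* 71. arXiv:2202.06787.
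- Y. Kim and K. Kim (2021). A mixed complementarity problem approach for steady-state voltage and frequency stability analysis. arXiv:2112.08308.
- K. Lehmann, A. Grastien, and P. Van Hentenryck (2016). AC-feasibility on tree networks is NP-hard. *IEEE Transactions on Power Systems* 31.
- P.-L. Lions (1989). On the Schwarz alternating method II: stochastic interpretation and order properties. In *Domain Decomposition Methods*, SIAM.
- T. Lu, H. Xiao, and Q. Fang (2026). A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.
- C. Moore and J. M. Robson (2001). Hard tiling problems with simple tiles. *Discrete & Computational Geometry* 26.
- S. Park, R. Zhang, J. Lavaei, and R. Baldick (2019). Monotonicity between phase angles and power flow and its implications for the uniqueness of solutions. *Hawaii International Conference on System Sciences*.
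- A. Velloso, P. Van Hentenryck, and E. S. Johnson (2021). An exact and scalable problem decomposition for security-constrained optimal power flow. *Electric Power Systems Research* 195. arXiv:1910.03685.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Divide the active and reactive flows entering $e=ij$ at $i$ by $w_e$. The results are functions of $(\theta_{ij},\nu_i,\nu_j)$ that vanish at zero and have second derivatives $O(\Lambda)$ on $[-2\kappa,2\kappa]^3$. Their linear parts are

$$
\ell^p=\theta_{ij}+\gamma_e(\nu_i-\nu_j),\qquad \ell^q=(\nu_i-\nu_j)-\gamma_e\theta_{ij}.
$$

Direct calculation gives

$$
\begin{aligned}
\ell^p&=x_i-x_j+(\gamma_e-\gamma_i)\nu_i-(\gamma_e-\gamma_j)\nu_j,\\
\rho_i\ell^q+\beta_i\ell^p&=\nu_i-\nu_j+(\gamma_e-\gamma_i)\big(\beta_i(\nu_i-\nu_j)-\rho_i\theta_{ij}\big).
\end{aligned}
$$

Define $r_i,r_i'$ by

$$
P_i=x_i-(Ax)_i+r_i,\qquad \rho_iQ_i+\beta_iP_i=\nu_i-(A\nu)_i-c_i+r_i'.
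$$

Regard them as functions of $\nu_i$ and of $\theta_{ij},\nu_j$ for the neighbors $j$ of $i$. They vanish at zero. By regularity and the identities above, their gradients have $\ell_1$ norm at most $K\kappa$ when all arguments lie in $[-2\kappa,2\kappa]$. Outside that cube, redefine them by first projecting each argument onto $[-2\kappa,2\kappa]$. They are then bounded by $K\kappa^2$.

For (b), change the arguments one at a time and take secant slopes. Each argument is a linear form in $z$ with coefficients at most $\Lambda$ in absolute value, and it vanishes at $(\mathbf1,0)$.

For (a), the first equation in (4.1) says that $P_i=\pi_i$. When it holds, $\rho_iQ_i=\nu_i-y_i$. The three cases of (2.2) are then the three cases of the projection defining $J_i(y_i)$. ∎

### A.2 Proof of Proposition 2

First set $E=E'=0$. Let $A_N$ be the principal submatrix of $A$ on $N$, let $S=\operatorname{diag}(s_k)_{k\in N}$, and put

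$$
G=\sum_{t\ge0}A_N^t,\qquad G'=\sum_{t\ge0}(SA_N)^tS.
$$

From any bus of $N$, the random walk with transition matrix $A$ leaves $N$ within $R+1$ steps with probability at least $(2\Lambda)^{-R-1}$. Hence both series converge and $\|G\|\le K$.

The entry $G_{ik}$ is the total weight of the walks from $i$ to $k$ inside $N$. In $G'_{ik}$, the weight of each walk is multiplied by the slopes $s_j$ at all its visits. One such walk passes through $f$ and has at most $2R$ steps. Therefore

$$
0\le G'_{ik}\le G_{ik}-\omega,\qquad\text{where }\omega=\frac{\sqrt\kappa}{10\Lambda^2}(2\Lambda)^{-2R}.
$$

Put $H=GA_{N,\partial N}$ and $H'=G'A_{N,\partial N}$. Every boundary bus is adjacent to $N$, so $H_{ij}-H'_{ij}\ge\omega/(2\Lambda)$. Solving (4.2) gives, up to an error of at most $K\eta$,

$$
\hat u_i^\pm=\sum_{j\in\partial N}\Big(\frac{H_{ij}\pm H'_{ij}}2\,\hat u_j^++\frac{H_{ij}\mp H'_{ij}}2\,\hat u_j^-\Big)+\sum_{k\in N}(G_{ik}\pm\beta_kG'_{ik})h_k .
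$$

All these coefficients lie between $\sqrt\kappa/K$ and $K$.

Now restore $E$ and $E'$. The unperturbed linear system on $N$ has an inverse of norm at most $K$, and the perturbation has norm at most $K\kappa$. By the Neumann series, the system remains uniquely solvable, and each coefficient changes by at most $K\kappa$. By (2.3), $\sqrt\kappa/K-K\kappa\ge\kappa$.

Finally, $\hat x=\mathbf1$, $\hat\nu=0$ solves the perturbed system with $h=e=e'=0$. Substituting it into (4.3) shows that the coefficients $M_j^\pm$ sum to one. ∎

### A.3 Proof of Theorem 3

Subtracting the two copies of (4.1) gives (4.2) at every bus. After negating all differences if necessary, we have $h\ge0$, because every $\pi_i$ is nondecreasing.

Let $f$ be a support. Then $y_f^*$ lies in $D_f$, at distance at least $\rho_f\mu$ from both ends. If $y_f\in D_f$, we take $s_f=0$. Otherwise, put $m=|J_f(y_f)-J_f(y_f^*)|$. We have $m\le3\kappa+\eta\le4\kappa$ and $|y_f-y_f^*|\ge m+\rho_f\mu$. Hence

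$$
1-s_f\ge\frac{\rho_f\mu}{4\kappa+\rho_f\mu}\ge\frac{\sqrt\kappa}{10\Lambda^2}.
$$

Thus every bus lies in a block to which Proposition 2 applies.

Shift the angles so that the smallest component of $\hat u$ is zero. Suppose that one component of $\hat u$ at bus $i$ is at most $t$, where $t\ge\eta$, and let $N$ be such a block containing $i$. All terms of the sums in (4.3) are nonnegative. It follows that $\hat u_j^\pm\le Kt/\kappa$ on $\partial N$ and $h_k\le Kt/\kappa$ on $N$.

Applying (4.3) again, at every bus of $N$, gives a bound of the same form for $\hat u$ on $N$. In particular, $h_i$ and both components of $\hat u$ at $i$ and at all its neighbors are at most $t/\kappa^2$.

Start at a zero component with $t=\eta$, and propagate along the connected network. This gives $\|\hat u\|,\|h\|\le\kappa^{-2n}\eta$. The stated estimate follows from $\|\hat\nu\|\le\|\hat u\|$ and $\|\hat\theta\|\le(1+\Lambda)\|\hat u\|$.

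If $\eta=0$, then $h=0$. Each generator's output is monotone in $\Delta$, so the individual active outputs agree as well. ∎

### A.4 Proof of Proposition 4

Put $e_i=|\tilde\nu_i-\nu_i^*|$ and $\bar e=\max_ie_i$. By Proposition 1, there is $\epsilon$ with $\kappa^2\le\epsilon\le K\kappa^2$ such that

$$
|\tilde y_i-y_i^*|\le(Ae)_i+\epsilon\qquad\text{for all }i. \tag{A.1}
$$

The projection fixes $\nu_i^*$, and $J_i$ is 1-Lipschitz. Hence $e_i\le(Ae)_i+2\epsilon$.

The nonnegative numbers $m_i=\bar e-e_i$ therefore satisfy $(Am)_i\le m_i+2\epsilon$. In particular, $m_j\le\Lambda(m_i+2\epsilon)$ for neighbors $i,j$. Following a path of at most $R$ lines from a bus with $m_i=0$ to a support $f$, we obtain $m_f\le K\kappa^2$.

On the other hand, $J_f$ is constant within distance $\rho_f\mu$ of $y_f^*$. Thus $e_f\le\max\{0,\bar e+\epsilon-\rho_f\mu\}+\epsilon$, which means that

$$
m_f\ge\min\{\bar e,\ \rho_f\mu-\epsilon\}-\epsilon .
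$$

By (2.3), $\rho_f\mu$ exceeds each of the quantities $K\kappa^2$ appearing here. The two bounds on $m_f$ therefore force $\bar e\le K\kappa^2$.

Now (A.1) gives $|\tilde y_i-y_i^*|\le K\kappa^2<\rho_i\mu/2$ at every bus. Consequently, every support belongs to $F$, and $y_i^*\in D_i$ for every $i\in F$. ∎

### A.5 Proof of Proposition 5

**1. Local solutions.** Fix the variables outside $N=N_i$, and regard the right sides of the grounded equations as a map on $z_N$. For an input difference $\hat z$, the output differences in $x$ and $\nu$ are bounded componentwise by $A_N|\hat x|$ and $A_N|\hat\nu|$, respectively, plus $K\kappa\|\hat z\|$. Here $A$ has the modified row at $o$.

Since $\|A_N^{R+1}\|\le1-(2\Lambda)^{-R-1}$, the $(R+1)$-st iterate of this map is a contraction with factor at most $1-1/K$. The local solution thus exists and is unique. Iteration with rounding evaluates $T_\Delta$ in time polynomial in the input length, $1/\kappa$, and the number of bits requested.

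**2. Monotonicity.** Each $N_i$ contains a bus of $F$, where the slope is zero. Apply Proposition 2 to the difference of two local solutions, with $h_o$ and the remainder at $o$ halved. We obtain

$$
T_\Delta(u)-T_{\Delta'}(u')=M(u-u')+\Gamma\big(\pi(\Delta)-\pi(\Delta')\big). \tag{A.2}
$$

The matrices $M$ and $\Gamma$ depend on the two points and are nonnegative, with $\|\Gamma\|\le K$. A row of $M$ at bus $i$ gives weight at least $\kappa$ to both coordinates of each $j\in\partial N_i$. It sums to one when the weight on $\infty$ is included. The corresponding row of $\Gamma$ has entries at least $\kappa/2$ on $N_i$. This proves (a).

**3. Reachability.** Draw an arc from $i$ to each member of $\partial N_i$. Fix a starting bus, and let $U$ be the union of the blocks of all buses reachable from it, including itself. A neighbor of such a block either belongs to the block or is reachable, and every bus lies in its own block. Thus $U$ is closed under adjacency, so it contains all buses.

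It follows that from any bus, a block containing any prescribed bus is reached in at most $n-1$ arcs. Taking the prescribed bus to be $o$, we see that $\infty$ is reached in at most $n$ arcs. Hence

$$
\|M^n\|\le1-\kappa^n,\qquad\|(I-M)^{-1}\|\le L. \tag{A.3}
$$

In particular, $T_\Delta$ has at most one fixed point.

**4. Existence.** Freeze $r$ and $r'$ at a point $z$ in the whole grounded system. The right sides then define a map whose $(n+1)$-st iterate is a contraction, because differences in $x$ are absorbed at $\infty$ and differences in $\nu$ are absorbed on $F$. Its fixed point $\Psi(z)$ is Lipschitz in the frozen values.

Since $r$ and $r'$ are bounded and continuous, so is $\Psi$. Brouwer's theorem gives a solution of the grounded system. Every solution is a fixed point of $T_\Delta$, which proves (b).

**5. Dependence on the signal.** By (A.2),

$$
u(\Delta)-u(\Delta')=\sum_{t\ge0}M^t\Gamma h,
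$$

and all terms are nonnegative. The upper bound in (c) follows from (A.3). For the lower bound, follow at most $n-1$ arcs from $o$ to a block containing a bus where $h$ is largest. This contributes at least $\kappa^n\|h\|/2$ to each coordinate at $o$, and hence to their average.

**6. Computation.** Equations (A.2) and (A.3) give $\|u(\Delta)\|\le L\|T_\Delta(0)\|$. Choose a power of two $B\ge1$ above this bound, with polynomially many bits. Let $f$ be $T_\Delta$ followed by projection onto $[-B,B]^{2n}$.

The map $f$ is nonexpansive and fixes $u(\Delta)$. Its secant matrices are those in (A.2) with each row multiplied by a number in $[0,1]$. Therefore

$$
\|u-u(\Delta)\|\le L\|u-f(u)\|.
$$

After rescaling the cube, the fixed point theorem of Section 3 finds a point with $\|u-f(u)\|\le\epsilon/L$ in the required time. This proves (d). ∎

### A.6 Proof of Theorem 6

Put $\eta=\kappa^{2n+1}\delta$. In step 3 of Algorithm 1, estimate the residual within $\eta/4$ and accept if the estimate is at most $3\eta/4$. An accepted point has residual at most $\eta$. If a supported normal state exists, Theorem 3 shows that any accepted point is within $\delta$ of it.

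It remains to show that some point is accepted when a supported normal state $(z^*,\Delta^*)$ exists. Choose a grid point as in Proposition 4. Its set $F$ passes step 1. After a shift, $z^*$ solves the grounded system at $\Delta^*$, and $x_o(\Delta^*)=0$.

Bisect on $\mathcal D$, computing $u(\Delta)$ within $\epsilon$ at each midpoint. Stop if the estimate of $x_o(\Delta)$ has absolute value at most $2\epsilon$. Otherwise its sign is correct, and Proposition 5(c) identifies the half that contains $\Delta^*$.

The length of $\mathcal D$ and the Lipschitz constant of $x_o$ are bounded by numbers with polynomially many bits. The search therefore stops after a number of steps polynomial in the input length, $\log(1/\kappa)$, and $\log(1/\epsilon)$. We impose the same step limit at every grid point.

At termination, $|x_o(\Delta)|\le3\epsilon$. By Proposition 5(c),

$$
\|\pi(\Delta)-\pi(\Delta^*)\|\le6\kappa^{-n}\epsilon,\qquad\|u(\Delta)-u^*\|\le6KL\kappa^{-n}\epsilon .
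$$

The residual is $K$-Lipschitz in $(u,\pi)$. For a suitable $\epsilon=\kappa^{O(n)}\eta$, the computed point thus lies in $\Omega(2\kappa)$ and has residual at most $\eta/2$, so it is accepted. There are $O(n/\kappa^2)$ grid points, and Proposition 5(d) gives the running time. ∎

### A.7 Proof of Theorem 7

In this proof and the next, powers are not divided by $d_i$. We reduce from positive one-in-three satisfiability in which each clause has three variables and each variable occurs in three clauses. This problem is NP-complete (Moore and Robson 2001). Components can be treated separately, so here we assume that the incidence graph is connected.

**1. The network.** All lines are lossless and all active injections are zero. Take the incidence graph with unit weights. Clause buses have no reactive injection. Attach to each of them, by a unit line, a generator bus with setpoint $1$ and reactive range $[-2,2]$.

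Each variable bus has setpoint $1$ and range $[\underline q,1]$, where $\underline q$ is chosen below. Attach to it a path of $R-2$ lines with successive weights $w_0(\Lambda-1)^k$, $0\le k\le R-3$. Choose $w_0\in[6,7]$ so that the reciprocal weights sum to $1/6$. Interior buses of the path have no injection. The last bus has shunt susceptance $3/2$ and reactive load $3/2$.

The last bus has $d_i\ge6/\kappa$, and a variable bus has $d_i\le10$. At an interior bus, $d_i$ is $\Lambda$ times the smaller incident weight. Thus the network is regular. Every bus is within $R$ lines of a generator attached to a clause.

**2. The equations.** In a normal state with positive voltages,

$$
0=\sum_i\theta_iP_i=\sum_{e=ij}w_ev_iv_j\theta_{ij}\sin\theta_{ij},
$$

so all angles are equal.

Let $y$ be the voltage at the end of the path attached to variable $i$. Reactive balance shows that every line of the path has the same weighted voltage drop toward $i$, namely $I=\frac32(y-1/y)$. Hence

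$$
v_i=y-\tfrac14(y-1/y),\qquad Q_i=v_i\Big(\sum_{c\ni i}(v_i-v_c)-I\Big). \tag{A.4}
$$

Choose a rational $y_1>1$ close to $1$, and put $\tau=y_1-1-\frac14(y_1-1/y_1)$. Then $y_1=1+2\tau+O(\tau^2)$. We take $\tau\le\kappa/3$ and small enough for the estimates below.

Impose the bounds $\tau/8\le\nu_c\le3\tau/8$ at clause buses and $|\nu_j|\le3\tau$ elsewhere. Within these bounds, the generators attached to clauses cannot reach their limits, so their voltages equal $1$. Clause balance and (A.4) give

$$
4\nu_c=\sum_{i\in c}\nu_i,\qquad Q_i=-3\nu_i-\sum_{c\ni i}\nu_c+O(\tau^2). \tag{A.5}
$$

Let $\underline q$ be the exact value of $Q_i$ in (A.4) when $y=y_1$ and all three $\nu_c$ equal $\tau/4$. Thus $\underline q=-15\tau/4+O(\tau^2)$.

**3. Assignments give states.** Given a one-in-three assignment, take $y=y_1$ at true variables, $y=1$ at false variables, and $\nu_c=\tau/4$ at all clauses. A true variable has $\nu_i=\tau$ and $Q_i=\underline q$. A false variable has $\nu_i=0$ and $Q_i=-3\tau/4$, which is inside its range. This is a supported normal state within the bounds.

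The flat profile is another supported normal state, although it violates the clause bounds. This proves non-uniqueness.

**4. States give assignments.** Consider any normal state within the bounds. A variable bus cannot reach $Q_i=1$, so $\nu_i\ge0$. If $\nu_i>0$, then $Q_i=\underline q$, and (A.5) gives $\nu_i\ge7\tau/8-O(\tau^2)>4\tau/5$.

In every clause, $\sum_{i\in c}\nu_i$ lies in $[\tau/2,3\tau/2]$. Exactly one of its variables therefore has $\nu_i>0$. An approximation within $\delta=\tau/4$ reveals this assignment. Running the supposed algorithm up to its time bound and checking the assignment would decide satisfiability. ∎

### A.8 Proof of Theorem 8

We reduce from the same satisfiability problem. Put $\tau=\kappa/8$.

**1. The instance.** All lines are lossless with unit weight, and all voltages are fixed at $1$. Each bus has a condenser with reactive range $[-20,20]$, which never fails.

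Take the incidence graph of the formula. Each clause bus has active load $\tau$. Each variable bus $i$ has a generator with output $p_i\in[0,3\tau]$ and participation factor zero. The contingencies are the outages of these generators.

Add a path through all clause buses that ends at a new bus $H$. Its lines have rating zero in the base case only. Add a triangle $H,a,b$, in which the line $ab$ has rating zero in every state. Buses $a$ and $b$ have generators with range $[0,3\tau/2]$ and participation factors $2$ and $1$, respectively. All other ratings equal $2$ and impose no restriction. Every degree is at most $5$, so the network is regular.

**2. Solutions give assignments.** A line with rating zero has equal voltage phasors at its ends. In the base case, all clause buses therefore have the same phasor, and variable $i$ sends $p_i/3$ to each of its clauses. Thus

$$
\sum_{i\in c}p_i=3\tau\qquad\text{for every clause }c.
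$$

No power crosses the path to $H$, so the base outputs at $a$ and $b$ are zero.

After generator $i$ fails, lossless balance gives $p_a+p_b=p_i$. The rating of $ab$ gives $p_a=p_b$, that is,

$$
\operatorname{proj}_{[0,3\tau/2]}(2\Delta)=\operatorname{proj}_{[0,3\tau/2]}(\Delta).
$$

This holds only if $\Delta\le0$ or $\Delta\ge3\tau/2$. Hence $p_i\in\{0,3\tau\}$, and the base dispatch is a one-in-three assignment.

**3. Assignments give solutions.** Give true variables output $3\tau$ and angle $\arcsin\tau$, and set all other outputs and angles to zero. This is a feasible base case. The outage of a false variable changes nothing.

For the outage of a true variable $i$, take $\Delta=3\tau/2$. Buses $a$ and $b$ each send $3\tau/2$ to $H$, with no flow on $ab$. In the rest of the network, the injection rises by $3\tau$ at $H$ and falls by $3\tau$ at $i$.

To route this change, replace the sine by an odd, continuous, strictly increasing, unbounded function that agrees with it on $[-1,1]$. The flow equations are then the optimality conditions of a convex function that is coercive modulo constant shifts. They therefore have a solution.

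On each line, the change in flow has the sign of the change in angle difference. The changes thus form an acyclic flow of value $3\tau$ from $H$ to $i$, which carries at most $3\tau$ on any line. Every total flow is at most $4\tau$ in absolute value, so every line angle is at most $\arcsin(\kappa/2)\le\kappa$. The solution therefore satisfies the original AC equations. It is normal, and every bus is a support.

All numbers in the instance are constants, so the hardness is strong. Replacing the sine by the identity throughout proves the DC statement. ∎
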